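# A Short Proof of the Local Internal Model Principle of Feedback Optimization: A Sampled-Contraction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal model principle of Bianchin and Van Scoy identifies the exponentially stabilizing controllers that locally track a critical trajectory of a time-varying optimization problem. Its proof quotes the existence, smoothness, and attractivity of center manifolds. We give a short, self-contained proof from one estimate: over a long enough period, the closed loop halves the distance between nearby states driven by the same disturbance. We assume that the exosystem is Lyapunov stable with purely imaginary linearized spectrum, that the dynamics are $C^r$ for some finite $r\ge1$, and that the mappings in the principle pass through the equilibrium. The mappings obtained are $C^r$, and $r=2$ gives the original conclusion. Lyapunov stability, the matching regularity, and the condition at the equilibrium are implicit in the original argument. Examples show that the statement is false if any one of them is omitted.

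## I. Introduction

Feedback optimization steers a plant toward the solution of an optimization problem that depends on an unmeasured disturbance. Bianchin and Van Scoy [1] studied disturbances generated by an autonomous system, the exosystem. Their main theorem [1, Thm. 5] says that a stabilizing controller drives the gradient of the loss to zero exactly when three equations can be solved on the limit set of the exosystem. One of these equations forces the controller to carry a model of the disturbance. A solvability criterion [1, Thm. 4] and a design method [1, Thm. 6] follow.

In this paper, we use the fact that the equations are required only on a limit set. There, the differential equations are equivalent to a single identity for the flow sampled at one fixed time. This gives sufficiency with no invariant manifold, and it reduces necessity to an explicit iteration.

**Related work.** The internal model principle for linear systems is due to Francis and Wonham [2]. The proof in [1] follows the nonlinear theory of Isidori and Byrnes [3], which rests on center manifolds [4]. So do the related results in [5], [6]. Describing steady states through limit sets is an idea of Byrnes and Isidori [7]. Pavlov, van de Wouw, and Nijmeijer [8] base regulation on the convergence of solutions to one another, as we do, but work with continuous mappings.

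Park et al. [9] recently constructed differentiable solutions of the invariance equation directly, for smooth data and more general spectra than ours. They subtract a polynomial approximation, truncate the vector fields, bound the growth of the derivatives of the truncated flow, and solve a Lyapunov–Perron integral equation.

Sampling a flow and iterating Hadamard's graph transform are classical devices. Our Lemma 2 is an elementary case of the $C^r$ section theorem [11]; see [12] for forced systems. We prove it in full, using the affine case of the fiber contraction argument of Hirsch and Pugh [10]. The controller in the Appendix is that of [1], [3].

**Contributions.** First, we reduce tracking to a sampled identity on limit sets (Lemma 1). The resulting proof of the principle needs only basic facts on differential equations, the chain rule, and geometric series. It has no integral equation, weighted function space, or modified vector field. Second, we show that the statement printed in [1] needs three qualifications (Remark 1 and Examples 1–3). With them, we prove both of its directions, for every finite order of smoothness.

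**Organization.** Section II sets up the problem, and Section III reformulates it in sampled form. Section IV proves the principle, Section V gives the examples, and Section VI concludes. The Appendix derives the solvability criterion.

**Notation.** We write $|\cdot|$ for the Euclidean norm and the norms it induces on linear and multilinear maps. A mapping is $C^r$ on a set if it is $C^r$ on an open superset. Neighborhoods need not be open.

## II. Problem formulation

This section recalls the setting of [1] and states our hypotheses.

### A. Problem statement

The plant, controller, and exosystem form the system

$$
\begin{aligned}
\dot x&=f(x,u,w), & y&=c(x,w),\\
\dot z&=F_c(z,y), & u&=G_c(z),\\
\dot w&=s(w), & g&=\nabla_u\phi(u,w).
\end{aligned}\tag{1}
$$

The states range over open sets $X\subseteq\mathbb R^n$, $Z\subseteq\mathbb R^{n_c}$, and $W\subseteq\mathbb R^p$. The loss is $\phi(u,w)=\phi_0(u,h(u,w))$, where $h(u,w)$ is the equilibrium of the plant under constant $u$ and $w$. As in [1], we fix an equilibrium of (1) with $w=0$ and $g=0$. We translate coordinates so that $x,z,u,y$ also vanish there.

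**Definition 1 (*Exact asymptotic tracking*).** The controller achieves exact asymptotic tracking if:

- **(Ta)** with $w\equiv0$, the equilibrium $(x,z)=0$ is locally exponentially stable;
- **(Tb)** $g(t)\to0$ along every solution of (1) that starts in some neighborhood $\Upsilon$ of the origin. □

**Definition 2 (*Limit set*).** Let $\Phi_t$ be the flow of the exosystem. The set $\Omega(w_\circ)$ consists of all limits of sequences $\Phi_{t_i}(w_\circ)$ with $t_i\to\infty$. For $W_\circ\subseteq W$, we put $\Omega(W_\circ)=\bigcup_{w_\circ\in W_\circ}\Omega(w_\circ)$. □

### B. Standing assumptions

Fix an integer $r\ge1$. A controller is called $C^r$ if $F_c$ and $G_c$ are $C^r$.

**Assumption 1 (*Regularity*).** The mappings $f,c,s$ are $C^r$, and $\nabla_u\phi$ is continuous. □

Continuity of $\nabla_u\phi$ follows from Assumptions 1 and 3 of [1]. We do not need convexity.

**Assumption 2 (*Exosystem*).** The equilibrium $w=0$ is Lyapunov stable, and the eigenvalues of $S=Ds(0)$ lie on the imaginary axis. □

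The last assumption is used only for solvability. At the origin, let $A,B,P$ be the Jacobians of $f$ with respect to $x,u,w$, and let $C,Q$ be those of $c$ with respect to $x,w$. Put

$$
A_L=\begin{bmatrix}A&P\\0&S\end{bmatrix},\qquad C_L=\begin{bmatrix}C&Q\end{bmatrix}.
$$

**Assumption 3 (*Stabilizability and detectability*).** There are matrices $K$ and $L$ for which $A+BK$ and $A_L-LC_L$ are Hurwitz. □

**Remark 1 (*Relation to the statement in [1]*).** The spectral condition and Assumption 3 are those of [1]. Three other points are implicit there.

1. The dynamics in [1] are only declared $C^1$, while the mappings in the conclusion are $C^2$. The center manifold theorem, as quoted there, needs $C^3$ dynamics to give this. We need $C^2$ dynamics for necessity and $C^1$ dynamics for sufficiency.
2. Disturbance trajectories are assumed bounded in [1]. The proof applies a local estimate for all $t\ge0$, so it needs small disturbances to stay small. This is Lyapunov stability.
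3. The mappings in [1] describe a center manifold at the equilibrium. We state explicitly that they vanish at $w=0$.

Section V shows that none of these qualifications can be dropped. □

## III. Technical reformulation: from the flow to a sampled contraction

Throughout this section, Assumptions 1–2 hold and the controller is $C^r$ and satisfies (Ta). With $\xi=(x,z)$, system (1) reads

$$
\dot\xi=F(\xi,w),\qquad \dot w=s(w),\qquad g=G(\xi,w),\tag{2}
$$

where $F$ is $C^r$ and $G$ is continuous. Write its flow as $(\Psi_t(\xi,w),\Phi_t(w))$. We use the standard fact that a $C^r$ vector field has a unique flow, which is $C^r$ on an open domain [13, Ch. V].

### A. Choice of the sampling period

By (Ta), there are $M,\alpha>0$ with $|\Psi_t(\xi,0)|\le Me^{-\alpha t}|\xi|$ for small $\xi$ and all $t\ge0$. Hence $|D_\xi\Psi_t(0,0)|\le Me^{-\alpha t}$. By Assumption 2, $D\Phi_{-t}(0)=e^{-St}$ grows at most polynomially. We can therefore fix $\tau>0$ such that

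$$
\lambda^r\,|D_\xi\Psi_\tau(0,0)|<\tfrac12,\qquad\text{where }\lambda=1+|e^{-S\tau}|.
$$

By continuity, there are a closed ball $\mathcal B=\{|\xi|\le R\}$ and a cube $U=[-\delta,\delta]^p$ such that the flow from $\mathcal B\times U$ exists for $|t|\le\tau$ and

$$
\lambda^r|D_\xi\Psi_\tau|\le\tfrac12\ \text{ on }\mathcal B\times U,\qquad |D\Phi_{-\tau}|\le\lambda\ \text{ on }U.\tag{3}
$$

Decrease $\delta$ until $|\Psi_\tau(0,w)|\le R/2$ on $U$. Then

$$
\Psi_\tau(\cdot,w)\text{ is a }\tfrac12\text{-contraction of }\mathcal B\text{ into itself, for each }w\in U.\tag{4}
$$

Call $V\subseteq U$ *admissible* if it is a compact, forward-invariant neighborhood of $w=0$. Lyapunov stability gives arbitrarily small admissible sets: take the points whose forward orbits stay in a small closed ball.

If $V$ is admissible, every solution of (2) starting close enough to the origin stays in $\mathcal B\times V$. This holds on $[0,\tau]$ by continuity, and afterwards by (4).

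### B. The sampled identity

**Lemma 1 (*Three descriptions of the steady state*).** Let $V$ be admissible and let $\rho:V\to\mathcal B$ be $C^1$. Consider a solution of (2) that stays in $\mathcal B\times V$, and put $\Lambda=\Omega(w(0))$. The following are equivalent:

- **(a)** $\xi(t)-\rho(w(t))\to0$;
- **(b)** $D\rho(w)\,s(w)=F(\rho(w),w)$ for all $w\in\Lambda$;
- **(c)** $\rho(\Phi_\tau(w))=\Psi_\tau(\rho(w),w)$ for all $w\in\Lambda$.

When they hold, $g(t)\to0$ if and only if $G(\rho(w),w)=0$ for all $w\in\Lambda$. □

*Proof.* The set $\Lambda\subseteq V$ is forward invariant, by continuity of $\Phi_t$. Since $V$ is compact, every continuous function $d$ on $V$ satisfies

$$
d(w(t))\to0\iff d=0\text{ on }\Lambda.\tag{5}
$$

*(a)⇒(b).* Let $w(t_i)\to\bar w$ with $t_i\to\infty$, and let $0\le t\le\tau$. By (a), passing to the limit in $\xi(t_i+t)=\Psi_t(\xi(t_i),w(t_i))$ gives

$$
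\rho(\Phi_t(\bar w))=\Psi_t(\rho(\bar w),\bar w).
$$

Differentiate at $t=0$.

*(b)⇒(c).* For $\bar w\in\Lambda$, the curve $t\mapsto(\rho(\Phi_t(\bar w)),\Phi_t(\bar w))$ solves (2). Uniqueness of solutions gives (c).

*(c)⇒(a).* Put $e(t)=|\xi(t)-\rho(w(t))|$ and $d(w)=|\Psi_\tau(\rho(w),w)-\rho(\Phi_\tau(w))|$. By (4),

$$
e(t+\tau)\le\tfrac12e(t)+d(w(t)).
$$

The last term tends to zero by (5), so $\limsup e\le\frac12\limsup e$. Since $e$ is bounded, $e(t)\to0$.

Finally, (a) and the uniform continuity of $G$ on $\mathcal B\times V$ give $g(t)-G(\rho(w(t)),w(t))\to0$. The last claim follows from (5). ∎

It remains to solve the identity in (c). Because only one time step is involved, we may keep the backward step of the exosystem inside $U$ simply by saturating it.

**Lemma 2 (*Solution of the sampled identity*).** There is a mapping $\rho:U\to\mathcal B$, of class $C^r$ in the interior of $U$, such that $\rho(0)=0$ and

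$$
\rho(\Phi_\tau(w))=\Psi_\tau(\rho(w),w)\quad\text{for all }w\text{ near }0.\tag{6}
$$

□

*Proof.* Take a smooth function $\mathbb R\to[-\delta,\delta]$ that has slope in $[0,1]$ and is the identity near $0$. Applying it to each coordinate defines $\kappa:\mathbb R^p\to U$. The $C^r$ mapping $\theta=\kappa\circ\Phi_{-\tau}$ sends $U$ into $U$, fixes $0$, and satisfies $|D\theta|\le\lambda$. Define $C^r$ mappings $\rho_j:U\to\mathcal B$ by

$$
\rho_0=0,\qquad \rho_{j+1}=\Psi_\tau\circ q_j,\qquad\text{where }q_j=(\rho_j\circ\theta,\ \theta).\tag{7}
$$

Let $\|\cdot\|$ be the supremum norm on $U$. By (4), $\|\rho_{j+1}-\rho_j\|\le2^{-j}R$. Thus $\rho_j$ converges uniformly to a mapping $\rho$ with $\rho(0)=0$ and $\rho=\Psi_\tau(\rho\circ\theta,\theta)$. For $w$ near $0$ we have $\Phi_\tau(w)\in U$ and $\theta(\Phi_\tau(w))=w$, which gives (6).

To see that $\rho$ is $C^r$, we show by induction that $D^k\rho_j$ converges uniformly for each $k\le r$. Let $1\le k\le r$, and assume convergence at all lower orders. Differentiating (7) $k$ times gives

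$$
D^k\rho_{j+1}=\mathcal L_j(D^k\rho_j)+b_j,\qquad
\mathcal L_jv=D_\xi\Psi_\tau(q_j)\,(v\circ\theta)[D\theta,\dots,D\theta].
$$

Here $\mathcal L_j$ acts on the Banach space of continuous fields of $k$-linear maps on $U$. The remainder $b_j$ is a polynomial, independent of $j$, in $(D^i\Psi_\tau)\circ q_j$ and $D^i\theta$ for $i\le k$, and in $(D^i\rho_j)\circ\theta$ for $i<k$. For $k=1$ it is $D_w\Psi_\tau(q_j)D\theta$, and for $k=2$ it is

$$
D^2\Psi_\tau(q_j)[Dq_j,Dq_j]+\big(D_\xi\Psi_\tau(q_j)\,(D\rho_j\circ\theta)+D_w\Psi_\tau(q_j)\big)D^2\theta .
$$

The derivatives of $\Psi_\tau$ up to order $r$ are uniformly continuous on $\mathcal B\times U$. By the induction hypothesis, $b_j$ therefore converges uniformly to some $b$, and $\mathcal L_j$ converges in operator norm to some $\mathcal L$. By (3), all these operators have norm at most $\frac12$. The field $v=\sum_{i\ge0}\mathcal L^ib$ satisfies $v=\mathcal Lv+b$, so

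$$
\|D^k\rho_{j+1}-v\|\le\tfrac12\|D^k\rho_j-v\|+\|(\mathcal L_j-\mathcal L)v+b_j-b\|.
$$

The last term tends to zero. Hence $D^k\rho_j\to v$ uniformly, which completes the induction. ∎

## IV. The dynamic problem: solvability and characterization of tracking

We now state the two results of [1] on dynamic controllers, starting with solvability.

**Theorem 1 (*Existence of a tracking controller*).** Under Assumptions 1–3, some $C^r$ controller achieves exact asymptotic tracking if and only if there are a neighborhood $W_\circ$ of $0$ and $C^r$ mappings $\pi:W_\circ\to X$ and $\gamma:W_\circ\to\mathbb R^m$, vanishing at $0$, such that

$$
D\pi(w)\,s(w)=f(\pi(w),\gamma(w),w),\qquad \nabla_u\phi(\gamma(w),w)=0\tag{8}
$$

for all $w\in\Omega(W_\circ)$. Here $m$ is the dimension of $u$. □

The Appendix derives this from the next theorem, which is the internal model principle.

**Theorem 2 (*Characterization of tracking controllers*).** Under Assumptions 1–2, consider a $C^r$ controller that satisfies (Ta). It satisfies (Tb) if and only if there are a neighborhood $W_\circ$ of $0$ and $C^r$ mappings $\pi:W_\circ\to X$ and $\sigma:W_\circ\to Z$, vanishing at $0$, such that

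$$
D\pi(w)\,s(w)=f(\pi(w),G_c(\sigma(w)),w),\tag{9a}
$$

$$
D\sigma(w)\,s(w)=F_c(\sigma(w),c(\pi(w),w)),\tag{9b}
$$

$$
\nabla_u\phi(G_c(\sigma(w)),w)=0\tag{9c}
$$

for all $w\in\Omega(W_\circ)$. □

*Proof.* With $\rho=(\pi,\sigma)$, equations (9a)–(9b) form the equation in Lemma 1(b), and (9c) reads $G(\rho(w),w)=0$.

*(Only if)* Take $\rho$ from Lemma 2, and an admissible set $V$ in the interior of $U$ on which (6) holds. Choose an admissible $W_\circ\subseteq V$ so small that, for each $w_\circ\in W_\circ$, the solution from $(0,w_\circ)$ starts in $\Upsilon$ and stays in $\mathcal B\times V$. Note that $\Omega(W_\circ)\subseteq W_\circ$. Each of these solutions satisfies (c) and $g(t)\to0$. By Lemma 1, (9) holds on each $\Omega(w_\circ)$.

*(If)* Since $\rho(0)=0$, there is an admissible $V\subseteq W_\circ$ with $\rho(V)\subseteq\mathcal B$. Every solution starting close enough to the origin stays in $\mathcal B\times V$ and has $\Lambda\subseteq\Omega(W_\circ)$. It satisfies (b) by (9a)–(9b). Lemma 1 and (9c) then give $g(t)\to0$. ∎

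**Remark 2 (*Sufficiency needs no invariant manifold*).** A mapping that solves (9) only on the limit set need not describe a center manifold. For instance, if $s(w)=-w^3$, the limit set is $\{0\}$ and every $C^r$ mapping vanishing at $0$ solves (9). An argument by attractivity of center manifolds thus needs a further step, which compares the given mapping with such a manifold. Lemma 1 applies to the given mapping directly. □

**Remark 3 (*Static feedback*).** The proof of Theorem 2 uses only the form (2). It therefore applies to a $C^r$ law $u=H_c(x,w)$ with $H_c(0,0)=0$, on taking $\xi=x$. This gives [1, Thm. 3] with the qualifications of Remark 1. The solvability result [1, Thm. 2] follows by setting $\gamma(w)=H_c(\pi(w),w)$ in one direction and $H_c(x,w)=\gamma(w)+K(x-\pi(w))$ in the other. □

## V. Necessity of the qualifications

This section gives one example for each item of Remark 1. All three have $x,u,y,w\in\mathbb R^p$ and

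$$
\dot x=-x+u-a(w),\qquad y=c(w),\qquad \phi_0(u,x)=\tfrac12|x|^2,
$$

with $a(0)=c(0)=0$ and $Dc(0)=I$. Then $h(u,w)=g=u-a(w)$, and the only critical trajectory is $u(t)=a(w(t))$. Assumption 3 holds because $A=-I$, $C=0$, and $Q=I$. Each exosystem below has bounded forward trajectories and $S=0$. Thus all five numbered assumptions of [1] hold.

**Example 1 (*The regularity is sharp*).** Let $p=1$, $s=0$, and $a(w)=c(w)=w+w^r|w|$. This function is $C^r$ but not $C^{r+1}$. The controller $\dot z=-z+y$, $u=z$ achieves exact asymptotic tracking. Every $w$ is a limit point, so (8) forces $\gamma=a$ and (9c) forces $\sigma=a$. In particular, $C^1$ dynamics need not admit $C^2$ mappings. □

**Example 2 (*Boundedness cannot replace stability*).** Let $p=2$, $a(w)=w$, and

$$
s(w)=|w|^2(1-|w|^2)\,w.
$$

Each nonzero trajectory moves along a ray and converges to the unit circle. Let $c$ be smooth, with $c(w)=w$ near $0$ and $c(w)=0$ for $|w|\ge\frac12$. The mappings $\pi=0$ and $\gamma(w)=w$ solve (8) everywhere.

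Suppose that a $C^1$ controller satisfies (Tb). Follow a solution from the interior of $\Upsilon$, with $0<|w(0)|<1$, until $|w|>\frac12$. The flow is a local homeomorphism, so all states near the one reached also lead to $g(t)\to0$. Choose two of them with the same $(x,z)$ and with disturbances $w',w''$ of different directions and norms above $\frac12$. From then on both produce $y\equiv0$, and hence the same input $u(t)$. This input must converge both to $w'/|w'|$ and to $w''/|w''|$, a contradiction.

So Theorem 1 fails if the trajectories are merely bounded. Theorem 2 fails as well, since the controller (10) below satisfies (Ta) and (9). □

**Example 3 (*The mappings must pass through the equilibrium*).** Let $p=1$, $s=0$, and $a(w)=c(w)=w$. The controller

$$
\dot z_1=-z_1+y,\qquad \dot z_2=-z_2(1-z_2),\qquad u=z_1z_2
$$

satisfies (Ta), and the mappings $\pi=0$ and $\sigma(w)=(w,1)$ solve (9). However, solutions starting near the origin have $z_2(t)\to0$. Thus $g(t)\to-w$, and (Tb) fails. □

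## VI. Conclusions

For a Lyapunov-stable exosystem with purely imaginary linearized spectrum, the local internal model principle follows from the contraction of the sampled closed loop. On a limit set, attraction to a graph, the invariance equation, and the sampled identity are equivalent. This proves sufficiency. The iteration (7) proves necessity, with $C^r$ mappings for $C^r$ dynamics.

## Appendix: Proof of Theorem 1

*(Only if)* Apply Theorem 2 and put $\gamma=G_c\circ\sigma$.

*(If)* We use the observer-based controller of [1, Algorithm 1], which goes back to [3]. Take $K$ and $L$ from Assumption 3. For $z=(z_1,z_2)$ near $0$ in $\mathbb R^n\times\mathbb R^p$, define the $C^r$ controller

$$
u=\gamma(z_2)+K(z_1-\pi(z_2)),\qquad
\dot z=\begin{bmatrix}f(z_1,u,z_2)\\ s(z_2)\end{bmatrix}-L\big(c(z_1,z_2)-y\big).\tag{10}
$$

Set $w=0$ and $\eta=(z_1-x,\,z_2)$. The linearized closed loop is

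$$
\dot x=(A+BK)x+B\begin{bmatrix}K&D\gamma(0)-KD\pi(0)\end{bmatrix}\eta,\qquad
\dot\eta=(A_L-LC_L)\eta .
$$

It is block triangular with Hurwitz diagonal blocks. An equilibrium of a $C^1$ vector field with Hurwitz Jacobian is locally exponentially stable [14, Ch. 4], so (Ta) holds.

Now put $\sigma(w)=(\pi(w),w)$. At $z=\sigma(w)$ and $y=c(\pi(w),w)$, the term containing $L$ in (10) vanishes and $u=\gamma(w)$. Thus (8) implies (9), and Theorem 2 gives (Tb). This also proves the correctness of the design [1, Thm. 6] under Assumptions 1–3. ∎
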